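\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\rice}{\mathrm{RICE}}
\newcommand{\Bm}{B_{\mathrm{MENU}}}
\newcommand{\Bt}{B_{\mathrm{TOFU}}}
\DeclareMathOperator{\clip}{clip}

\title{A Short Proof of Almost Optimal Regret for\\ Linear Stochastic Bandits with Heavy-Tailed Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main result of Shao, Yu, King and Lyu (2018) is that linear stochastic bandits whose payoffs have finite moments of order $1+\epsilon$ have optimal regret $\widetilde\Theta(T^{\frac{1}{1+\epsilon}})$ over $T$ rounds. We give a short and elementary proof. For the upper bound we run least squares recursively, clip each residual, and slightly inflate the confidence ellipsoid after each round. One identity for the estimation error and the inequality $e^x\le 1+x+x^2$ then replace all martingale concentration theorems. The argument takes about a page, covers central and raw moments together, and recovers both original regret bounds with their dependence on every parameter, including the logarithms. Our algorithm differs from the two original ones, which we show can incur linear regret when the decision sets depend on the past.
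\end{abstract}

\section{Introduction}
In a linear stochastic bandit, a learner repeatedly picks a vector from a decision set and receives a noisy linear function of it. The standard method keeps an ellipsoid that is likely to contain the unknown parameter, and plays the arm that looks best anywhere in that ellipsoid \citep{dani,abbasi}. Most of the work lies in proving that the parameter stays inside.

\citet{shao} considered this problem when the payoffs have only a moment of order $1+\epsilon$, and named it LinBET. They gave a lower bound of $\Omega(T^{\frac1{1+\epsilon}})$ and stated upper bounds of $\widetilde O(T^{\frac1{1+\epsilon}})$ for two algorithms: MENU, which uses median of means, and TOFU, which uses truncation. Their analysis of the ellipsoid has a gap (Section~\ref{sec:compare}). Later proofs of the rate use other estimators. They rely on concentration inequalities for adaptively collected data, and lose logarithmic factors. This leads us to ask:

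\begin{center}
\emph{Can the bounds for LinBET be proved from first principles, one round at a time?}
\end{center}

\paragraph{Our Results.} They can. A clipped least-squares step moves the estimate only a little, so the harm done by one payoff is controlled by a second-order Taylor expansion. Inflating the ellipsoid pays for that harm in the same round. No sum of noises ever has to be bounded. Our contributions are as follows.
\begin{itemize}
\item We give one algorithm, RICE, and one proof for both moment assumptions (Theorem~\ref{thm:rice}, proved in full in Appendix~\ref{apx:rice}). The only probabilistic tools are the inequalities of Jensen and Markov.
\item We deduce that RICE attains the bound stated for MENU exactly, and the bound stated for TOFU up to an absolute constant (Corollary~\ref{cor:both}). A short standard proof of the lower bound (Theorem~\ref{thm:lb}) completes the result.
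\item Two supplements, neither needed for the above, explain why we change the algorithm (Proposition~\ref{prop:fail}) and show that the same proof can lower the power of the dimension (Proposition~\ref{prop:dim}).
\end{itemize}

\section{Preliminaries and Related Work}
We fix the notation and the model, and then say where the ingredients of the proof come from.

\subsection{Notations}
For $\epsilon\in(0,1]$, put $p=1+\epsilon$ and $q=p/\epsilon$. Thus $1/p+1/q=1$ and $1/q\le 1/2\le 1/p$. For positive definite $V$, write $\|x\|_V=\sqrt{x^\top Vx}$. The point of $[-\tau,\tau]$ nearest to $y$ is $\clip(y,\tau)$. A positive number divided by zero is $+\infty$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors.

\subsection{Learning Setting}
An unknown $\theta_*\in\R^d$ satisfies $\|\theta_*\|_2\le S$. In round $t=1,\dots,T$, an algorithm $\A$ sees a nonempty compact set $D_t\subseteq\R^d$, which may depend on the past. Every $x\in D_t$ satisfies $\|x\|_2\le D$ and $|\langle x,\theta_*\rangle|\le L$. The algorithm picks $x_t\in D_t$ and receives $y_t=\langle x_t,\theta_*\rangle+\eta_t$. The $\sigma$-field $\F_{t-1}$ records everything up to and including the choice of $x_t$, and $\E[\eta_t\mid\F_{t-1}]=0$. With $x_t^*$ a best arm in $D_t$, the regret is
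\[
R(\A,T)=\sum_{t=1}^T\langle x_t^*-x_t,\theta_*\rangle .
\]

\begin{definition}[LinBET]
The payoffs have \emph{central moment bound} $c>0$ if $\E[|\eta_t|^p\mid\F_{t-1}]\le c$, and \emph{raw moment bound} $b>0$ if $\E[|y_t|^p\mid\F_{t-1}]\le b$. In either case the inequality is required for every $t$ and every choice of $x_t\in D_t$.
\end{definition}

As in \citet{shao}, the horizon $T$, a failure probability $\delta\in(0,1)$ and a regularizer $\lambda>0$ are given to the algorithm. We abbreviate
\[
\ell=\log\frac{eT}{\delta}\ge1,\qquad \Lambda=\log\Big(1+\frac{TD^2}{\lambda d}\Big).
\]

\subsection{Related Work}
\citet{bubeck} brought truncation and median of means to multi-armed bandits. \citet{medina} carried both to the linear model with suboptimal powers of $T$, and \citet{shao} identified the optimal power. For a fixed decision set, \citet{tajdini} improved the dependence on $d$ in both the upper and the lower bound.

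For changing decision sets, the rate $\widetilde O(dT^{1/p})$ has since been obtained in several ways. \citet{huang} use weighted Huber regression, extending the finite-variance work of \citet{lisun}. \citet{xue} apply an online Newton step to truncated payoffs, under a raw moment bound. The closest work to ours is \citet{wang}, who take one mirror descent step on a weighted Huber loss in each round; \citet{tani} extend this to corrupted payoffs. A clipped residual is a Huber gradient, so our update of the estimate is essentially theirs without the projection. The use of weights to keep the noiseless residual below the clipping level also comes from this line of work. Their analysis splits the accumulated error into a stability term and a generalization gap, splits these again, and applies separate concentration inequalities to the pieces. Lemma~\ref{lma:conf} replaces all of these steps. It also avoids the log-determinant factor in the confidence radii of \citet{xue} and \citet{wang}.

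The other ingredients have precedents too. \citet{nguyen} analyze clipped gradient methods through a moment generating function built from the one-step recursion. Discounting the design matrix is classical for drifting parameters; see \citet{russac} for bandits. Our parameter does not drift, and our discount is instead modelled on the ellipsoid method, which shrinks one direction and enlarges the others by a fraction of order $1/d$ as much. \citet{cohen} used that method for contextual pricing. Optimism and the determinant argument are taken from \citet{dani} and \citet{abbasi}.

\section{Lower Bound}
We use the instance of \citet{shao}. Let $d\ge2$, $n=\lfloor d/2\rfloor$ and $\Delta=T^{-1/q}/12$. In every round, the arms are the $x\in[0,1]^d$ with $x_{2i-1}+x_{2i}=1$ for $i=1,\dots,n$. Each pair $(\theta_{*,2i-1},\theta_{*,2i})$ is drawn independently and uniformly from $\{(2\Delta,\Delta),(\Delta,2\Delta)\}$, and $\theta_{*,d}=0$ if $d$ is odd. Arm $x$ pays $\Delta^{-1/\epsilon}$ with probability $\Delta^{1/\epsilon}\langle x,\theta_*\rangle$, and pays zero otherwise.

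\begin{thm}[Lower Bound of LinBET]\label{thm:lb}
If $\Delta\le1/d$, that is, $T\ge(d/12)^q$, then every algorithm $\A$ has
\[
\E[R(\A,T)]\ge\frac{d}{96}\,T^{\frac1{1+\epsilon}}.
\]
\end{thm}

The proof, in Appendix~\ref{apx:lb}, swaps one pair of coordinates and shows that the learner can hardly notice. This is Assouad's method, which \citet{tajdini} also apply to this family of instances. We claim no novelty for it.

\paragraph{Remark 1.} \citet{shao} have the constant $1/192$. They print the threshold on $T$ with exponent $1/q$, but their construction assumes $\Delta\le1/d$, which is the threshold above. The raw moment of this instance is $\langle x,\theta_*\rangle/\Delta\le d$. As \citet{tajdini} point out, the bound therefore settles the power of $T$, and not the power of $d$ at a fixed moment.

\section{Algorithm and Upper Bounds}
Algorithm~\ref{alg:rice} is \underline{r}esidual clipping with \underline{i}nflated \underline{c}onfidence \underline{e}llipsoids (RICE). We first bound its regret and then compare the bound with those of \citet{shao}.

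\begin{algorithm}[ht]
\caption{Residual clipping with inflated confidence ellipsoids (RICE)}\label{alg:rice}
\begin{algorithmic}[1]
\STATE \textbf{input} $d$, $c$, $\epsilon$, $\delta$, $\lambda$, $S$, $T$
\STATE \textbf{initialization:} $\theta_0=0$, \ $V_0=\lambda I_d$, \ $a=\frac1{12\ell}$, \ $\beta=12\sqrt{2d}\,c^{1/p}\ell^{1/q}T^{1/p-1/2}+\sqrt{2\lambda}\,S$
\FOR{$t=1,\dots,T$}
\STATE Play $x_t\in\arg\max_{x\in D_t}\big(\langle x,\theta_{t-1}\rangle+\beta\|x\|_{V_{t-1}^{-1}}\big)$ and receive $y_t$
\STATE $w_t=\|x_t\|_{V_{t-1}^{-1}}$, \ $v_t=\min\{1,a/w_t^2\}$, \ $\alpha_t=v_tw_t^2$ \hfill$\triangleright$ \emph{weight}
\STATE $r_t=\clip\big(y_t-\langle x_t,\theta_{t-1}\rangle,\,2\sigma_t\big)$, where $\sigma_t=a\beta/(v_tw_t)$ \hfill$\triangleright$ \emph{clip}
\STATE $W_t=V_{t-1}+v_tx_tx_t^\top$, \ $\theta_t=\theta_{t-1}+v_tr_tW_t^{-1}x_t$ \hfill$\triangleright$ \emph{least-squares step}
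\STATE $V_t=W_t/(1+\gamma_t)$, where $\gamma_t=\max\{\alpha_t/(2d),\,1/T\}$ \hfill$\triangleright$ \emph{inflate}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{RICE and Regret}
\paragraph{Description of RICE.} The algorithm is optimistic over the ellipsoid $\{\theta:\|\theta-\theta_t\|_{V_t}\le\beta\}$, whose radius never changes. Line~7 is the usual recursion for weighted least squares. The weight caps the step size $\alpha_t=\min\{w_t^2,a\}$. Clipping ensures that one payoff moves the center by at most a fraction $2a$ of the radius. Line~8 enlarges the ellipsoid in all directions.

\begin{thm}[Regret Analysis for the RICE Algorithm]\label{thm:rice}
Suppose the payoffs have central moment bound $c$, and let $T\ge1$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
R(\rice,T)\le\Big(54\sqrt d\,c^{1/p}\ell^{1/q}+5\sqrt\lambda\,S+2L(30\ell)^{1/q}\Big)\,T^{1/p}\sqrt{2d\Lambda}.
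\end{equation}
\end{thm}

The proof, in Appendix~\ref{apx:rice}, has two steps. Let $Z_t=\|\theta_*-\theta_t\|_{V_t}^2/\beta^2$. First, whenever $Z_{t-1}$ lies between $1/2$ and $1$, the inflation outweighs the noise, and $e^{2\ell Z_t}$ does not increase in expectation. So $Z_t$ is unlikely to exceed $1$. Second, Line~7 raises the log-determinant by about $\alpha_t$, while Line~8 gives back at most $\alpha_t/2+d/T$. So $\sum_t\alpha_t=O(d(1+\Lambda))$, and this sum controls the regret.

\subsection{Comparison with MENU and TOFU}\label{sec:compare}
Theorems~2 and~3 of \citet{shao} state the following regret bounds, under a central and a raw moment bound respectively:
\begin{align*}
\Bm&=6\Big((9dc)^{1/p}+\sqrt\lambda\,S+L\Big)(24\ell+1)^{1/q}\,T^{1/p}\sqrt{2d\Lambda},\\
\Bt&=2\Big(4\sqrt d\,b^{1/p}\big(\log\tfrac{2dT}{\delta}\big)^{1/q}+\sqrt\lambda\,S+L\Big)\,T^{1/p}\sqrt{2d\Lambda}.
\end{align*}
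Comparing them term by term with Eq.~\eqref{eq:main} gives the following (Appendix~\ref{apx:both}).

\begin{cor}[The Two Original Bounds]\label{cor:both}
Let $T\ge1$ and $\lambda>0$. Each statement holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Under a central moment bound $c$, $R(\rice,T)\le\Bm$.
\item[(b)] Under a raw moment bound $b$, RICE run with $c=2^pb$ has $R(\rice,T)\le19\,\Bt$.
\end{enumerate}
\end{cor}

\paragraph{Remark 2.} RICE needs no repeated pulls and no minimum horizon, unlike MENU, and it stores no history, unlike TOFU. We prove the two bounds for RICE, and not for MENU and TOFU themselves. The original confidence lemmas \citep[Lemmas~2 and~4]{shao} treat the entries of $V_t^{-1/2}x_\tau$, for $\tau\le t$, as known before $y_\tau$ is drawn. But $V_t$ contains later arms, and these depend on $y_\tau$. For general decision sets this gap cannot be closed.

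\begin{prop}[Failure of MENU and TOFU]\label{prop:fail}
Fix $\delta$, and let $\epsilon=b=c=\lambda=S=L=1$. For each of MENU and TOFU and all large $T$, there is an instance, with decision sets depending on past payoffs, on which the regret is $T-o(T)$ with probability one. In this instance $d$ and $\log D$ are polylogarithmic in $T$, so $\Bm$ and $\Bt$ are $\widetilde O(\sqrt T)$.
\end{prop}

The proof is in Appendix~\ref{apx:fail}. The original pseudocode lists the decision sets as inputs, so those theorems may be read as covering only sets fixed in advance. We do not refute that reading. The gap remains there too, because the arms are still chosen adaptively. Corollary~\ref{cor:both} holds under either reading.

\paragraph{Remark 3.} The proof of Theorem~\ref{thm:rice} discards one negative term. Keeping it (Appendix~\ref{apx:dim}) yields, for changing decision sets, the leading power of $d$ that \citet{tajdini} obtained for a fixed set.

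\begin{prop}[A Smaller Power of $d$]\label{prop:dim}
Run RICE with $a=1/(12\ell\sqrt d)$ and $\beta=12\sqrt2\,\ell\,d^{1/q}c^{1/p}T^{1/p-1/2}+\sqrt{2\lambda}\,S$. Under a central moment bound $c$, with probability at least $1-\delta$, its regret is
\[
\widetilde O\Big(d^{\frac{1+3\epsilon}{2(1+\epsilon)}}(cT)^{\frac1{1+\epsilon}}+S\sqrt{\lambda dT}+Ld^{3/2}\Big).
\]
\end{prop}

\section{Conclusion}
The upper bounds for LinBET follow from a calculation about a single round and a count of volume. Clipping makes the effect of each payoff small, and inflation keeps these effects from accumulating. The algorithm still needs to know $\epsilon$ and the moment bound, and our results do not determine the optimal power of $d$ when $\epsilon<1$.

\begin{thebibliography}{99}
\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{Advances in Neural Information Processing Systems}, 2011.

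\bibitem[Bubeck et~al.(2013)]{bubeck}
S.~Bubeck, N.~Cesa-Bianchi, and G.~Lugosi. Bandits with heavy tail. \emph{IEEE Transactions on Information Theory}, 59(11):7711--7717, 2013.

\bibitem[Chen et~al.(2026)]{chen}
F.~Chen, J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

\bibitem[Cohen et~al.(2020)]{cohen}
M.~C. Cohen, I.~Lobel, and R.~Paes~Leme. Feature-based dynamic pricing. \emph{Management Science}, 66(11), 2020.

\bibitem[Dani et~al.(2008)]{dani}
V.~Dani, T.~P. Hayes, and S.~M. Kakade. Stochastic linear optimization under bandit feedback. In \emph{Conference on Learning Theory}, 2008.

\bibitem[Huang et~al.(2023)]{huang}
J.~Huang, H.~Zhong, L.~Wang, and L.~F. Yang. Tackling heavy-tailed rewards in reinforcement learning with function approximation: Minimax optimal and instance-dependent regret bounds. In \emph{Advances in Neural Information Processing Systems}, 2023.

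\bibitem[Lattimore(2023)]{lattimore}
T.~Lattimore. A lower bound for linear and kernel regression with adaptive covariates. In \emph{Conference on Learning Theory}, 2023.

\bibitem[Li and Sun(2024)]{lisun}
X.~Li and Q.~Sun. Variance-aware decision making with linear function approximation under heavy-tailed rewards. \emph{Transactions on Machine Learning Research}, 2024.

\bibitem[Medina and Yang(2016)]{medina}
A.~M. Medina and S.~Yang. No-regret algorithms for heavy-tailed linear bandits. In \emph{International Conference on Machine Learning}, 2016.

\bibitem[Nguyen et~al.(2023)]{nguyen}
T.~D. Nguyen, A.~Ene, and H.~L. Nguyen. Improved convergence in high probability of clipped gradient methods with heavy tails. arXiv:2304.01119, 2023.

\bibitem[Russac et~al.(2019)]{russac}
Y.~Russac, C.~Vernade, and O.~Capp\'e. Weighted linear bandits for non-stationary environments. In \emph{Advances in Neural Information Processing Systems}, 2019.

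\bibitem[Shao et~al.(2018)]{shao}
H.~Shao, X.~Yu, I.~King, and M.~R. Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. In \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1810.10895.

\bibitem[Tajdini et~al.(2025)]{tajdini}
A.~Tajdini, J.~Scarlett, and K.~Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775, 2025.

\bibitem[Tani and Futami(2026)]{tani}
N.~Tani and F.~Futami. Robust and computationally efficient linear contextual bandits under adversarial corruption and heavy-tailed noise. arXiv:2603.15596, 2026.

\bibitem[Wang et~al.(2025)]{wang}
J.~Wang, Y.-J. Zhang, P.~Zhao, and Z.-H. Zhou. Heavy-tailed linear bandits: Huber regression with one-pass update. In \emph{International Conference on Machine Learning}, 2025. arXiv:2503.00419.

\bibitem[Xue et~al.(2023)]{xue}
B.~Xue, Y.~Wang, Y.~Wan, J.~Yi, and L.~Zhang. Efficient algorithms for generalized linear bandits with heavy-tailed rewards. In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2310.18701.
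\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lb} (Lower Bound of LinBET)}\label{apx:lb}
Let $\theta$ have $i$-th pair $(2\Delta,\Delta)$, and let $\theta'$ be $\theta$ with this pair swapped. For any arm, the probabilities $\pi,\pi'$ of a nonzero payoff lie in $[\Delta^q,1/12]$ and differ by at most $\Delta^q$. The Kullback--Leibler divergence of one round is therefore at most $(\pi-\pi')^2/(\pi'(1-\pi'))\le2\Delta^q$. By the chain rule and Pinsker's inequality, the two laws of the whole interaction are within total variation distance $\sqrt{T\Delta^q}\le1/12$.

Put $F=\frac1T\sum_tx_{t,2i}\in[0,1]$. The $i$-th pair contributes regret $\Delta TF$ under $\theta$ and $\Delta T(1-F)$ under $\theta'$. The average of the two expectations is
\[
\tfrac12\Delta T\,(1+\E_\theta F-\E_{\theta'}F)\ge\tfrac{11}{24}\Delta T=\tfrac{11}{288}T^{1/p}.
\]
Average over the other pairs, and sum over the $n\ge d/3$ values of $i$. \qed

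\section{Proof of Theorem~\ref{thm:rice} (Regret Analysis for the RICE Algorithm)}\label{apx:rice}
Recall that $Z_t=\|\theta_*-\theta_t\|_{V_t}^2/\beta^2$.

\begin{lma}[Confidence Ellipsoid]\label{lma:conf}
With probability at least $1-\delta$, $Z_t\le1$ for all $t\le T$.
\end{lma}

\begin{proof}
Fix $t$, condition on $\F_{t-1}$, and suppose that $Z_{t-1}\le1$. The quantities $x_t,w_t,v_t,\alpha_t,\sigma_t,\gamma_t,W_t$ are then fixed. We drop the index $t$ from them and from $r_t$. We claim that
\begin{equation}\label{eq:step}
\E\,e^{2\ell(1+\gamma)Z_t}\le e^{2\ell Z_{t-1}+\gamma\ell}.
\end{equation}
If $x=0$, then $(1+\gamma)Z_t=Z_{t-1}$, so assume $x\neq0$.

\emph{The noise.} Let $s=\langle x,\theta_*-\theta_{t-1}\rangle$. Then $|s|\le\beta w\le\sigma$, because $vw^2\le a$. Write $r=s+\sigma z$. Then $z$ is $\xi=\eta_t/\sigma$ clipped to the interval $[-2-s/\sigma,\,2-s/\sigma]$, which contains $[-1,1]$ and lies in $[-3,3]$. Hence $|z|\le\min\{3,|\xi|\}$, $z^2\le3|\xi|^p$ and $|z-\xi|\le|\xi|^p$. Since $\E\xi=0$,
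\[
|\E z|\le m\quad\text{and}\quad\E z^2\le3m,\qquad\text{where } m=c/\sigma^p.
\]
From $vw\le\sqrt\alpha$ and $a\beta\ge\sqrt{2d}\,(c/\ell)^{1/p}T^{1/p-1/2}$, we get
\begin{equation}\label{eq:m}
m\le\frac{c\,\alpha^{p/2}}{(a\beta)^p}\le\ell\Big(\frac{\alpha}{2d}\Big)^{p/2}\Big(\frac1T\Big)^{1-p/2}\le\gamma\ell .
\end{equation}

\emph{The error.} As $WV_{t-1}^{-1}x=(1+\alpha)x$, we have $v\,x^\top W^{-1}x=\alpha/(1+\alpha)$. Expanding the square gives
\[
\|\theta_*-\theta_t\|_W^2-\|\theta_*-\theta_{t-1}\|_{V_{t-1}}^2
=vs^2-2vrs+\frac{v\alpha r^2}{1+\alpha}
=\frac{v\,(\alpha\sigma^2z^2-2s\sigma z-s^2)}{1+\alpha}.
\]
Divide by $\beta^2$, use $vw\sigma=a\beta$, and put $u=s/(\beta w)\in[-1,1]$. This yields the identity
\begin{equation}\label{eq:id}
(1+\gamma)Z_t=Z_{t-1}+\frac{a^2z^2-2auz}{1+\alpha}-\frac{\alpha u^2}{1+\alpha}.
\end{equation}
Let $X$ be $2\ell$ times the middle term on the right, and let $h=2\ell a(3a+2|u|)/(1+\alpha)\le3/8$. Then $|X|\le h|z|\le9/8$ and $\E X\le hm$. Since $e^X\le1+X+X^2$ for $X\le3/2$,
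\begin{equation}\label{eq:mgf}
\E\,e^X\le1+hm+3h^2m\le1+m\le e^{\gamma\ell}.
\end{equation}
Discarding the last term of Eq.~\eqref{eq:id} now proves Eq.~\eqref{eq:step}.

\emph{All rounds.} By Eq.~\eqref{eq:step} and Jensen's inequality, whenever $Z_{t-1}\le1$,
\[
\E\big[e^{2\ell Z_t}\mid\F_{t-1}\big]\le\exp\Big(\frac{2\ell Z_{t-1}+\gamma_t\ell}{1+\gamma_t}\Big)\le\max\big\{e^{2\ell Z_{t-1}},e^\ell\big\}\le e^{2\ell Z_{t-1}}+e^\ell .
\]
Stop the process $e^{2\ell Z_t}$ the first time $Z_t>1$. It starts at no more than $e^\ell$, since $Z_0\le\lambda S^2/\beta^2\le1/2$. So its mean at time $T$ is at most $(T+1)e^\ell$. By Markov's inequality, it ends above $e^{2\ell}$ with probability at most $(T+1)e^{-\ell}\le\delta$.
\end{proof}

\begin{lma}[Sum of Step Sizes]\label{lma:vol}
On every run, $A=\sum_{t=1}^T\alpha_t\le\frac52d(1+\Lambda)$.
\end{lma}

\begin{proof}
Round $t$ multiplies the determinant by $(1+\alpha_t)/(1+\gamma_t)^d$. The trace of $V_T$ is at most $\lambda d+TD^2$, so $\log(\det V_T/\det V_0)\le d\Lambda$ by the AM--GM inequality. As $\alpha_t\le1/12$,
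\[
\tfrac{12}{13}A\le\sum_t\log(1+\alpha_t)\le d\Lambda+d\sum_t\gamma_t\le d\Lambda+\tfrac12A+d.\qedhere
\]
\end{proof}

We now bound the regret. On the event of Lemma~\ref{lma:conf}, Line~4 gives
\[
\langle x_t^*,\theta_*\rangle\le\langle x_t^*,\theta_{t-1}\rangle+\beta\|x_t^*\|_{V_{t-1}^{-1}}\le\langle x_t,\theta_{t-1}\rangle+\beta w_t\le\langle x_t,\theta_*\rangle+2\beta w_t .
\]
A round with $w_t^2\le a$ thus costs at most $2\beta\sqrt{\alpha_t}$. Every other round has $\alpha_t=a$ and costs at most $2L$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:reg}
R(\rice,T)\le2\beta\sqrt{TA}+2L\min\{T,A/a\}.
\end{equation}
If $\Lambda\ge1$, then $A\le5d\Lambda$. Hence $2\beta\sqrt{TA}\le\beta\sqrt{10T}\sqrt{2d\Lambda}$, and
\[
\min\{T,A/a\}\le T^{1/p}(30\ell\cdot2d\Lambda)^{1/q}\le T^{1/p}(30\ell)^{1/q}\sqrt{2d\Lambda}.
\]
Substituting $\beta$ gives Eq.~\eqref{eq:main}, since $12\sqrt{20}\le54$. If $\Lambda<1$, then $TD^2/(\lambda d)=e^\Lambda-1\le2\Lambda$, and Eq.~\eqref{eq:main} follows from the trivial bound $R(\rice,T)\le2SDT\le2\sqrt\lambda\,S\sqrt T\sqrt{2d\Lambda}$. \qed

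\section{Proof of Corollary~\ref{cor:both} (The Two Original Bounds)}\label{apx:both}
For (a), use $54\le6\cdot9^{1/p}24^{1/q}$, $\sqrt d\le d^{1/p}$ and $2\cdot30^{1/q}\le6\cdot24^{1/q}$ in Eq.~\eqref{eq:main}.

For (b), Jensen's inequality gives $|\langle x,\theta_*\rangle|\le b^{1/p}$ for every arm, and Minkowski's inequality then gives the central moment bound $2^pb$. RICE does not use $L$, so Eq.~\eqref{eq:main} holds with $c^{1/p}=2b^{1/p}$ and with $b^{1/p}$ in place of $L$. Its bracket is at most $119\sqrt d\,b^{1/p}\ell^{1/q}+5\sqrt\lambda\,S$. Finally, $\ell\le\frac32\log(2dT/\delta)$ and $119\sqrt{3/2}\le19\cdot8$. \qed

\section{Proof of Proposition~\ref{prop:fail} (Failure of MENU and TOFU)}\label{apx:fail}
We exploit the known fact that adaptively chosen covariates can enlarge the normalized error of least squares \citep{lattimore,chen}.

MENU plays one arm $x_i$ for $k=\lceil24\ell\rceil$ rounds in epoch $i$. It keeps $V=I_d+\sum_ix_ix_i^\top$ and the sums $U_j=\sum_iy_{i,j}x_i$ for $j\le k$. It is optimistic over the $V$-ellipsoid of radius $\bar\beta=9\sqrt d+3$ around one of the points $V^{-1}U_j$. As long as TOFU truncates nothing, it has the same form with $k=1$ and $\bar\beta=4\sqrt{d\log(2dT/\delta)}+1$. Let $d=k+2$, let $\theta_*$ be the last basis vector $e_d$, and put $\kappa=1/\log(2dT/\delta)\le1$.

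In each of the first $N=\lceil2(\bar\beta+1)^2/\kappa^2\rceil$ epochs, offer a single arm $x$ with $\|x\|_{V^{-1}}=\kappa$ that is orthogonal to the $k+1$ vectors $e_d,V^{-1}U_1,\dots,V^{-1}U_k$. Let its payoffs be independent uniform signs. TOFU truncates nothing: the quantities it tests are at most $\kappa$ in absolute value, and its threshold is at least $\kappa$, both as given in its pseudocode and as given in its proof. By orthogonality,
\[
\|U_j\pm x\|^2_{(V+xx^\top)^{-1}}=\|U_j\|^2_{V^{-1}}+\frac{\kappa^2}{1+\kappa^2}.
\]
After these epochs, $\|U_j\|_{V^{-1}}\ge\bar\beta+1$ for every $j$. Also $Ve_d=e_d$ and $U_j\perp e_d$.

In each later epoch, offer $\{0,\,e_d-U\}$ with noiseless payoffs, where $V^{-1}U$ is the current center. The second arm has mean $1$. With $\rho=\|U\|_{V^{-1}}$, its optimistic value is
\[
-\rho^2+\bar\beta\sqrt{1+\rho^2}\le-\rho^2+(\rho-1)(\rho+1)<0 .
\]
So the algorithm plays $0$, which leaves $V$ and all $U_j$ unchanged. Its regret is at least $T-k(N+1)$.

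Each initial epoch has $V+xx^\top\preceq2V$, so $V\preceq2^NI_d$ throughout, and all arms have norm at most $D=1+N2^{N/2}$. Both $k$ and $N$ are polylogarithmic in $T$. \qed

\section{Proof of Proposition~\ref{prop:dim} (A Smaller Power of $d$)}\label{apx:dim}
Only Eq.~\eqref{eq:step} has to be checked again. Now $a\beta\ge\sqrt{2d}\,(c/d)^{1/p}T^{1/p-1/2}$. Since $p\ge1$, Eq.~\eqref{eq:m} becomes
\[
m\le d\Big(\frac{\alpha}{2d}\Big)^{p/2}\Big(\frac1T\Big)^{1-p/2}\le d\sqrt{\frac{\gamma\alpha}{2d}}\le d\gamma .
\]
We still have $h\le3/8$, so the first inequality in Eq.~\eqref{eq:mgf} gives $\E\,e^X\le e^{3hm}$. Keeping the last term of Eq.~\eqref{eq:id},
\[
3hm-\frac{2\ell\alpha u^2}{1+\alpha}
=\frac{2\ell\,(9a^2m+6am|u|-\alpha u^2)}{1+\alpha}
\le18\ell a^2\Big(m+\frac{m^2}{\alpha}\Big)\le27\ell a^2d\gamma\le\gamma\ell .
\]
Thus Eq.~\eqref{eq:step} holds, and so do both lemmas and Eq.~\eqref{eq:reg}. Substitute the new $a$ and $\beta$ there, and note that $\frac12+\frac1q=\frac{1+3\epsilon}{2(1+\epsilon)}$. \qed

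\end{document}
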